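\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{center}
{\bf\Large A short proof of the R\'enyi divergence threshold for exact recovery in weighted stochastic block models}

\vspace*{.2in}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jog and Loh showed that exact recovery in a stochastic block model with $K$ equal communities and discrete edge weights has a sharp threshold, given by the R\'enyi divergence of order $\frac12$ between the two weight distributions. We give a short, self-contained proof of both directions. Everything rests on one estimate for the likelihood ratio of an edge set with equally many edges within and between communities. Above the threshold, the estimate bounds the failure probability by a single geometric series. Below the threshold, we exchange two nodes, chosen so that the affected edges split into three such sets, and apply the estimate to each. The argument needs no limit theorem, no covariance calculation, and no bound on the likelihood ratio, and it works for arbitrary weight distributions.
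\end{abstract}

\section{Introduction}

Many network datasets record how strongly, or in what way, two nodes interact. The weighted stochastic block model describes community structure in such data. Each pair of nodes receives an independent weight, whose distribution depends on whether the two nodes share a community. Exact recovery is the task of finding all the communities without misplacing a node.

For unweighted graphs with two communities, the threshold for this task was found by Abbe, Bandeira, and Hall~\cite{ABH} and by Mossel, Neeman, and Sly~\cite{MNS}. Zhang and Zhou~\cite{ZZ} expressed the optimal error rate through the R\'enyi divergence $I$ of order $\frac12$. Jog and Loh~\cite{JL} then treated sparse graphs with colored edges and $K$ communities of size $n$. Their main result is that maximum likelihood passes from failure to success at $I\sim\frac{\log n}{n}$.

Several extensions have since appeared. Yun and Prouti\`ere~\cite{YP} study non-homogeneous colored models. Avrachenkov, Dreveton, and Leskel\"a~\cite{ADL} allow arbitrary weight distributions. Their converse bounds the expected number of misplaced nodes, which does not by itself keep the failure probability away from zero. Dreveton, Fernandes, and Figueiredo~\cite{DFF} treat the failure probability by means of general large deviation theorems, under a strict concavity hypothesis.

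The harder half of such a threshold is impossibility. One must show that a single node looks misplaced often enough, and then deal with the dependence between nodes. There are two usual ways to do the latter. One is the second moment method, which requires covariance estimates~\cite{MNS,Abbe}. The other sets aside a small set of nodes and treats the edges inside it as an error term~\cite{ABH,JL,HWX}. That term needs its own tail bound, and the single-node estimate must then be proved with a margin large enough to absorb it.

In this paper, we remove the error term. We set aside equally many nodes from two communities. The relevant edges inside this set then pose the same symmetric testing problem as the edges leaving it, with a smaller sample. One inequality handles both, and no margin is needed. We also shorten the achievability proof, treating all $K$ and all distributions together. The threshold itself is not new, and Section~\ref{SecCompare} identifies the ingredients that we take from earlier work.

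Section~\ref{SecBackground} fixes the model, Section~\ref{SecMain} states the results, and Section~\ref{SecProofs} proves the theorems in full. Section~\ref{SecDiscussion} discusses the limits of the method. The appendix contains two supplements on which the theorems do not depend.

\section{Background and problem setup}
\label{SecBackground}

Let $K\ge2$. Throughout, a \emph{partition} is an unordered partition of $\{1,\dots,nK\}$ into $K$ blocks of size $n$, and an \emph{edge} is any pair of distinct nodes. The blocks of the true partition $\sigma$ are the \emph{communities}. The edge weights $W_e$ are independent, with density $p=p_n$ for edges within a community and density $q=q_n$ for edges between communities. Densities and integrals refer to a common $\sigma$-finite measure on an arbitrary measurable space. The R\'enyi divergence of order $\frac12$ is $I=-2\log\int\sqrt{pq}$, so that
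\begin{equation}
\label{EqnHellinger}
\int(\sqrt p-\sqrt q)^2=2\bigl(1-e^{-I/2}\bigr).
\end{equation}

Let $\cL(\tau)$ be the likelihood of a partition $\tau$. The maximum likelihood estimator returns a maximizer of $\cL$, chosen uniformly if there are several. Let $F$ be the event that it does not return $\sigma$. By symmetry, $\PP(F)$ does not depend on $\sigma$. It is also the smallest error probability of any estimator when $\sigma$ is uniformly random.

For a set $E$ of edges, define
\begin{equation*}
\Lambda(E)=\prod_{e\in E\text{ within}}\frac{q(W_e)}{p(W_e)}\ \prod_{e\in E\text{ between}}\frac{p(W_e)}{q(W_e)},
\end{equation*}
where ``within'' and ``between'' refer to $\sigma$. The denominators are almost surely positive. If $E_\tau$ is the set of edges lying inside a block of exactly one of $\sigma$ and $\tau$, then
\begin{equation}
\label{EqnRatio}
\cL(\tau)/\cL(\sigma)=\Lambda(E_\tau).
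\end{equation}
We call $E$ \emph{$m$-balanced} if it consists of $m$ within-community edges and $m$ between-community edges.

\section{Main results and consequences}
\label{SecMain}

We state the two directions for arbitrary $p$ and $q$, and then specialize to colored edges.

\subsection{R\'enyi divergence and achievability}

\begin{theorem}[Proof in Section~\ref{SecUpper}]
\label{ThmUpper}
For all $n$, $K$, $p$, and $q$, we have
\begin{equation}
\label{EqnClosed}
\PP(F)\le 4eK^2\,e^{-(nI-\log n)/4},
\end{equation}
even if every tie is counted as a failure. In particular, $\PP(F)\to0$ if $K$ is fixed and $nI-\log n\to\infty$.
\end{theorem}

The last condition holds whenever $\liminf\frac{nI}{\log n}>1$. The proof also yields the finite-sample bounds in Theorems~3.1 and~3.2 of~\cite{JL}; see Remark~\ref{RemFinite}.

\subsection{R\'enyi divergence and impossibility}

\begin{theorem}[Proof in Section~\ref{SecLower}]
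\label{ThmLower}
If $nI\le\log n-3\sqrt{\log n}$ for all large $n$, then $\PP(F)\ge\frac12-o(1)$, uniformly in $K\ge2$.
\end{theorem}

The hypothesis holds whenever $\limsup\frac{nI}{\log n}<1$.

\subsection{The threshold for discrete weights}

Fix $\mathbf a,\mathbf b\in[0,\infty)^L$, and let the weights take values in $\{0,1,\dots,L\}$, with
\begin{equation}
\label{EqnDiscrete}
p(\ell)=\frac{a_\ell\log n}{n},\qquad q(\ell)=\frac{b_\ell\log n}{n}\qquad(1\le\ell\le L),
\end{equation}
and the remaining mass at $0$. The following is the main result of Jog and Loh~\cite[Theorems~3.3 and~3.4]{JL}.

\begin{theorem}[Proof in Section~\ref{SecThreshold}]
\label{ThmThreshold}
Fix $K\ge2$, and let $C=\sum_{\ell=1}^L(\sqrt{a_\ell}-\sqrt{b_\ell})^2$. In the model~\eqref{EqnDiscrete}:
\begin{enumerate}
\item[(i)] if $C>1$, then $\PP(F)\to0$;
\item[(ii)] if $C<1$, then $\PP(F)\ge\frac13$ for all large $n$.
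\end{enumerate}
\end{theorem}

Part~(ii) is proved in~\cite{JL} under the assumption that every $a_\ell$ and $b_\ell$ is positive. We do not need this. The proof also allows $L=\infty$ when $\mathbf a$ and $\mathbf b$ are summable.

\begin{remark}[Proof in Appendix~\ref{AppExtra}]
\label{RemExtra}
Small changes to the argument give two further conclusions.
\begin{enumerate}
\item[(a)] Under the hypothesis of Theorem~\ref{ThmLower}, we in fact have $\PP(F)\to1$.
\item[(b)] If $C<1$, all $a_\ell$ and $b_\ell$ are positive, and $\mathbf a\ne\mathbf b$, then with probability at least $\frac12-o(1)$ some partition is strictly more likely than $\sigma$. Part~(ii) of Theorem~\ref{ThmThreshold} then holds however ties are resolved. (If $\mathbf a=\mathbf b$, all partitions tie.)
\end{enumerate}
\end{remark}

\subsection{Relation to earlier proofs}
\label{SecCompare}

Our one lemma is assembled from known ideas. Its upper bound is the Bhattacharyya bound. Its lower bound uses the change of measure to $\sqrt{pq}$, as in Shannon, Gallager, and Berlekamp~\cite{SGB} and in~\cite{ZZ,JL}. The identity in~\eqref{EqnJensen} appears in Zhou and Li~\cite{ZL}. The fact that $I$ controls the second moment in~\eqref{EqnSecond} is used by Avrachenkov et al.~\cite[Appendix~C]{ADL}.

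For achievability, we follow the union bound of Zhang and Zhou~\cite{ZZ}. Jog and Loh quote two counting lemmas from that paper. We prove what is needed in a few lines, and we sum the bound without splitting it into ranges.

For impossibility, the small set of nodes comes from Abbe et al.~\cite{ABH}. Choosing a node by its outside edges before looking at its inside edges is an idea used by Hajek, Wu, and Xu~\cite{HWX} for a single hidden community, where a margin absorbs the inside edges. The step we have not found elsewhere is the exact factorization~\eqref{EqnThree} into three balanced sets, each compared with the same threshold $1$ by the same lemma. Relative to~\cite{JL}, it removes the uniform Chernoff bound inside the small set, the correction for unequal numbers of edges, and the bounded likelihood ratio needed for the edge joining the exchanged nodes. With no margin left to clear, Jensen's inequality replaces their central limit theorem.

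\section{Proofs of theorems}
\label{SecProofs}

\subsection{An estimate for balanced edge sets}

For an $m$-balanced set $E$, define
\begin{equation*}
\beta_m=\PP\bigl(\Lambda(E)>1\bigr)+\tfrac12\,\PP\bigl(\Lambda(E)=1\bigr).
\end{equation*}
This number depends on $E$ only through $m$.

\begin{lemma}
\label{LemTest}
Let $E$ be $m$-balanced, with $m\ge1$. Then $\beta_m\le\PP(\Lambda(E)\ge1)\le e^{-mI}$. If $I\le1$, then also
\begin{equation*}
\beta_m\ge\tfrac12\exp\bigl(-mI-2\sqrt{mI}\bigr).
\end{equation*}
\end{lemma}

\begin{proof}
The weights on $E$ have density $f(x,y)=\prod_{k=1}^m p(x_k)q(y_k)$, and $\Lambda(E)=g/f$, where $g(x,y)=f(y,x)$. Hence $\PP(\Lambda(E)\ge1)=\int_{\{g\ge f\}}f\le\int\sqrt{fg}=e^{-mI}$.

Exchanging $x$ and $y$ exchanges $f$ and $g$, so
\begin{equation}
\label{EqnOverlap}
2\beta_m=\int_{\{g>f\}}f+\int_{\{f>g\}}g+\int_{\{f=g\}}f=\int\min(f,g).
\end{equation}
Let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be i.i.d.\ with density $e^{I/2}\sqrt{pq}$, so that their joint density is $e^{mI}\sqrt{fg}$. Put $d=\log(p/q)$ on $\{pq>0\}$, and
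\begin{equation*}
S=\log\frac{g(X,Y)}{f(X,Y)}=\sum_{k=1}^m\bigl(d(Y_k)-d(X_k)\bigr).
\end{equation*}
Since $\min(f,g)=\sqrt{fg}\,e^{-|\log(g/f)|/2}$ wherever $fg>0$, Jensen's inequality gives
\begin{equation}
\label{EqnJensen}
2\beta_m=e^{-mI}\,\EE e^{-|S|/2}\ge\exp\Bigl(-mI-\tfrac12\sqrt{\EE S^2}\Bigr).
\end{equation}
On $\{pq>0\}$, we have $(\sqrt p-\sqrt q)^2=4\sqrt{pq}\,\sinh^2(d/4)\ge\frac14\sqrt{pq}\,d^2$. By~\eqref{EqnHellinger} and $I\le1$,
\begin{equation}
\label{EqnSecond}
\EE\,d(X_1)^2\le8\bigl(e^{I/2}-1\bigr)\le8I.
\end{equation}
The summands of $S$ are independent with mean zero, so $\EE S^2=2m\operatorname{Var}d(X_1)\le16mI$. Substituting into~\eqref{EqnJensen} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmUpper}}
\label{SecUpper}

For a partition $\tau\ne\sigma$, let $D(\tau)$ be the number of within-community edges whose endpoints $\tau$ separates. All partitions have the same number of edges inside blocks, so $E_\tau$ is $D(\tau)$-balanced. By~\eqref{EqnRatio} and Lemma~\ref{LemTest},
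\begin{equation}
\label{EqnUnion}
\PP(F)\le\sum_{\tau\ne\sigma}\PP\bigl(\cL(\tau)\ge\cL(\sigma)\bigr)\le\sum_{\tau\ne\sigma}e^{-D(\tau)I}.
\end{equation}

Pair a block of $\tau$ with a community if they share more than $n/2$ nodes. No block or community is paired twice, and we pair off the remaining ones arbitrarily. Call a node \emph{misplaced} if its block is not paired with its community, and let $m\ge1$ be the number of misplaced nodes. The partition $\tau$ is determined by these nodes and the communities paired with their blocks. So at most $\binom{nK}{m}K^m\le(enK^2/m)^m$ partitions have a given value of $m$.

A misplaced node is separated from every correctly placed node of its community, which gives $D(\tau)\ge m(n-m)$. Its block contains at most half of its community, so it is also separated from at least $n/2$ nodes of that community. Each edge is counted at most twice in this way, which gives $D(\tau)\ge mn/4$. Therefore
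\begin{equation}
\label{EqnSum}
\PP(F)\le\sum_{m=1}^{nK}\left(\frac{enK^2}{m}\,e^{-(1-t_m)nI}\right)^m,\qquad\text{where }t_m=\min\Bigl\{\frac mn,\frac34\Bigr\}.
\end{equation}

Let $c=nI-\log n$ and $\theta=2eK^2e^{-c/4}$. The claim is that $\PP(F)\le2\theta$, so we may assume $\theta\le\frac12$, and hence $c>0$. Convexity of $t\mapsto n^t$ on $[0,1]$ gives $n^{t_m}\le1+(n-1)t_m\le2m$. Thus
\begin{equation*}
n\,e^{-(1-t_m)nI}=n^{t_m}e^{-(1-t_m)c}\le2m\,e^{-c/4},
\end{equation*}
and~\eqref{EqnSum} yields $\PP(F)\le\sum_{m\ge1}\theta^m\le2\theta$. \qed

\begin{remark}
\label{RemFinite}
For $K=2$, each $\tau\ne\sigma$ arises by exchanging $k\le n/2$ nodes from each community. There are at most $(en/k)^{2k}$ such partitions, and each has $D(\tau)=2k(n-k)$. So~\eqref{EqnUnion} gives Theorem~3.1 of~\cite{JL}. For general $K$, we may cap the count $(enK^2/m)^m$ in~\eqref{EqnSum} at $K^{nK}$. This implies the bound in Theorem~3.2 of~\cite{JL}, with $\frac14$ in place of $\frac29$.
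\end{remark}

\subsection{Proof of Theorem~\ref{ThmLower}}
\label{SecLower}

Let $h=\lceil n/\log^2n\rceil$, and take $n$ large enough that $I\le1$ and $2\le h<n/2$. Fix two communities $A$ and $B$, and subsets $A_0\subset A$ and $B_0\subset B$ of size $h$. Put $H=A_0\cup B_0$.

For $v\in H$, let $E_v$ be the set of edges from $v$ to $(A\cup B)\setminus H$, and call $v$ \emph{doubtful} if $\Lambda(E_v)\ge1$. The sets $E_v$ are disjoint and $(n-h)$-balanced. So the nodes of $H$ are doubtful independently, each with probability at least $\beta_{n-h}$. By Lemma~\ref{LemTest},
\begin{equation}
\label{EqnMany}
h\beta_{n-h}\ge\frac h2\,e^{-nI-2\sqrt{nI}}\ge\frac{e^{\sqrt{\log n}}}{2\log^2n}\longrightarrow\infty.
\end{equation}
Let $G$ be the event that both $A_0$ and $B_0$ contain a doubtful node. Then $\PP(G)\ge1-2e^{-h\beta_{n-h}}\to1$.

Reveal all weights except those of edges inside $H$. This determines which nodes are doubtful. On $G$, let $i$ and $j$ be the first doubtful nodes of $A_0$ and $B_0$, and let $\tau$ be the partition obtained from $\sigma$ by exchanging them. The edges that change status are exactly those from $\{i,j\}$ to $(A\cup B)\setminus\{i,j\}$. Writing $E_{ij}$ for the set of edges from $\{i,j\}$ to $H\setminus\{i,j\}$, we obtain
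\begin{equation}
\label{EqnThree}
\frac{\cL(\tau)}{\cL(\sigma)}=\Lambda(E_i)\,\Lambda(E_j)\,\Lambda(E_{ij})\ge\Lambda(E_{ij}).
\end{equation}
So the estimator fails surely if $\Lambda(E_{ij})>1$, and with probability at least $\frac12$ if $\Lambda(E_{ij})=1$. The set $E_{ij}$ is $(2h-2)$-balanced and lies inside $H$, where the weights are independent of everything revealed. By Lemma~\ref{LemTest} again,
\begin{equation*}
\PP(F)\ge\PP(G)\,\beta_{2h-2}\ge\tfrac12\,\PP(G)\exp\bigl(-2hI-2\sqrt{2hI}\bigr).
\end{equation*}
The right side tends to $\frac12$, because $hI=O(1/\log n)$. \qed

\subsection{Proof of Theorem~\ref{ThmThreshold}}
\label{SecThreshold}

The colors $1,\dots,L$ contribute exactly $\frac{C\log n}{n}$ to the left side of~\eqref{EqnHellinger}, and the color $0$ contributes $O\bigl(\frac{\log^2n}{n^2}\bigr)$. Hence $\frac{nI}{\log n}\to C$. Part~(i) follows from Theorem~\ref{ThmUpper}, and part~(ii) from Theorem~\ref{ThmLower}. \qed

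\section{Discussion and open questions}
\label{SecDiscussion}

The proof shows why the divergence has order $\frac12$. Any two partitions disagree on a balanced edge set, so each comparison is a symmetric test, whose error exponent is $I$ per pair of edges. We close with two questions that the method leaves unanswered.

\begin{itemize}
\item \textbf{The critical window.} Theorems~\ref{ThmUpper} and~\ref{ThmLower} leave a gap of order $\sqrt{\log n}$ in the value of $nI$. For Bernoulli weights with both means of order $\frac{\log n}{n}$ and $K=2$, the transition occurs at $nI=\log n-\frac12\log\log n$~\cite[Proposition~2.8]{MNS}. Is there a comparably short argument that locates it this precisely for general weights?

\item \textbf{Asymmetric models.} With unequal community sizes or non-homogeneous distributions, the single-node test is no longer symmetric, and divergences of other orders appear~\cite{YP,DFF}. Identity~\eqref{EqnOverlap} uses the symmetry. We do not know whether a factorization like~\eqref{EqnThree} gives an equally short converse there.
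\end{itemize}

\appendix

\section{Proof of Remark~\ref{RemExtra}}
\label{AppExtra}

We keep the notation of Section~\ref{SecLower}.

\subsection{Failure with probability tending to one}

We use many exchanges in place of one, as is done for censored block models by Dhara et al.~\cite{DGMS}. If $E$ is $(2h-2)$-balanced, then~\eqref{EqnOverlap} and Lemma~\ref{LemTest} give
\begin{equation}
\label{EqnLone}
\EE|\Lambda(E)-1|\le\int|g-f|=2-4\beta_{2h-2}\longrightarrow0.
\end{equation}
Fix $k\ge1$. The numbers of doubtful nodes in $A_0$ and $B_0$ are binomial, with means tending to infinity by~\eqref{EqnMany}. So both are at least $k$ with probability $1-o(1)$. Pair the first $k$ doubtful nodes of $A_0$ with those of $B_0$, and consider each of the $k$ exchanges separately. By~\eqref{EqnThree}, \eqref{EqnLone}, and a union bound, with probability $1-o(1)$ all $k$ resulting partitions have likelihood at least $\cL(\sigma)/2$.

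Now take $\sigma$ uniformly random, with posterior $\pi(\tau)=\cL(\tau)/\sum_{\tau'}\cL(\tau')$. We have shown that $\PP(\pi(\sigma)>2/k)\to0$. Hence every estimator $\hat\sigma$ satisfies
\begin{equation*}
\PP(\hat\sigma=\sigma)\le\PP\bigl(\pi(\sigma)>2/k\bigr)+\EE\bigl[\pi(\hat\sigma)\mathbf 1\{\pi(\hat\sigma)\le2/k\}\bigr]\le o(1)+\frac2k.
\end{equation*}
Since $k$ is arbitrary, part~(a) follows.

\subsection{A strictly more likely partition}

Choose $\ell$ with $a_\ell\ne b_\ell$, and split $E_v$ into an $h$-balanced set $E'$ and an $(n-2h)$-balanced set $E''$. Suppose $a_\ell>b_\ell$. With probability
\begin{equation*}
h\,q(\ell)\,q(0)^{h-1}p(0)^h\sim\frac{b_\ell}{\log n},
\end{equation*}
one between-community edge of $E'$ has color $\ell$ and all other edges of $E'$ have color $0$. In that case $\Lambda(E')=\frac{a_\ell\,q(0)}{b_\ell\,p(0)}$, which exceeds $1$ for large $n$. If $a_\ell<b_\ell$, use a within-community edge instead. Either way, there is a constant $c'>0$ such that, for large $n$,
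\begin{equation*}
h\,\PP\bigl(\Lambda(E_v)>1\bigr)\ge h\,\PP\bigl(\Lambda(E')>1\bigr)\,\PP\bigl(\Lambda(E'')\ge1\bigr)\ge\frac{c'\,h\beta_{n-2h}}{\log n}.
\end{equation*}
This tends to infinity, as in~\eqref{EqnMany}. We may therefore repeat Section~\ref{SecLower} with ``doubtful'' meaning $\Lambda(E_v)>1$. Then~\eqref{EqnThree} gives $\cL(\tau)>\cL(\sigma)$ whenever $G$ occurs and $\Lambda(E_{ij})\ge1$. This event has probability at least $\frac12-o(1)$, which proves part~(b).

\end{document}
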